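# Convergence of the Distributed Projected Subgradient Algorithm under Switching with an Irrational Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed projected subgradient algorithm with row stochastic weights is known to converge when the network repeats itself after an integer number of iterations. We ask what happens when the network switches with a real period $T$ that is incommensurate with the iteration clock. The answer depends on the continued fraction denominators $q_\nu$ of $1/T$. We first show that the algorithm converges for all convex costs, all schedules of period $T$ and all non-increasing, square summable, non-summable stepsizes if and only if $\sum_\nu q_{\nu+1}/q_\nu^2<\infty$. We then give a necessary and sufficient condition for each prescribed stepsize of regular decay. For the stepsize $1/(k+1)$, it says exactly that $1/T$ is a Brjuno number. When these conditions fail, any two strongly connected graphs with different Perron vectors can be scheduled so that the agents reach consensus and yet sweep across the constraint set forever. The positive results come from a convergence theorem for arbitrary graph sequences, which rests on an almost orthogonality between the motions of the iterates on different time scales.

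## I. Introduction

In distributed convex optimization, agents minimize a sum of private costs by exchanging estimates with their neighbors. The subgradient method of [2] and its projected version [3] are basic algorithms for this task, and their classical analysis needs doubly stochastic weights. With a fixed row stochastic matrix, the algorithm minimizes a sum weighted by the Perron vector instead [4]. Modified algorithms remove this bias on fixed graphs [5] and, more recently, on time-varying ones [6], [7].

Li, Chen, Lou and Hong [1] studied how the unmodified algorithm behaves when row stochastic matrices switch. They showed that free switching can destroy convergence, whereas periodic switching preserves it for all convex costs and all non-increasing stepsizes obeying the usual summability rule. Their period is an integer. A network driven by an orbit, a rotating antenna or an independent duty-cycle timer is also periodic, but its period has no reason to be a rational multiple of the time between iterations. For which real periods does the convergence theorem survive?

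Two other lines of work are close to this question. Stochastic approximation driven by equidistributed sequences was analyzed in [8], [9] by summation by parts. This gives sufficient conditions, which we compare with ours in Remark 3. The scalar series $\sum_k\varphi(x+k\theta)/k$ has been studied in ergodic theory and number theory. For centered indicator functions of intervals it converges when $\theta$ is not a Liouville number [10], and both behaviors occur among Liouville numbers [11]; see also [12]. For the sawtooth function at $x=0$, its convergence is governed by an alternating Brjuno sum [13]. Such series describe the algorithm only when the costs are linear and the constraint is inactive. In general, the oscillating weights also interact with the motion that they cause, and controlling this interaction is the main difficulty.

This paper makes three contributions.

- We determine all real periods for which the periodic convergence theorem of [1] remains true.
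- We determine all periods that guarantee convergence under a prescribed stepsize of regular decay, including every stepsize $(k+1)^{-\gamma}$ with $1/2<\gamma\le1$.
- We prove a convergence criterion for arbitrary graph sequences. It requires neither smooth costs nor a unique solution, and it yields the sufficiency in both characterizations.

Section II collects background, and Section III states the problem. Section IV presents the results, which are proved in Section V. Section VI gives examples, and Section VII concludes.

**Notations:** $\mathbb N=\{0,1,\dots\}$. A prime denotes transposition, and $\mathbf 1$ is the all-ones vector. We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $|\cdot|_1$ for the Euclidean inner product, the Euclidean norm and the $l_1$-norm. For real $x$, $\|x\|$ is the distance to the nearest integer, and $\mathrm e(x)=\exp(2\pi\mathrm ix)$. The letter $C$ denotes a finite constant that may change from line to line.

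## II. Preliminary knowledge

### A. Convex analysis

The projection $P_X$ onto a closed convex set $X\subset\mathbb R^m$ satisfies
$$|P_X(x)-z|\le|x-z|,\qquad x\in\mathbb R^m,\ z\in X.\tag{1}$$
Let $f_i:\mathbb R^m\to\mathbb R$ be convex and $w_i>0$. If $x^*$ minimizes $\sum_iw_if_i$ over $X$, then by [15, Theorems 23.8 and 27.4] there are subgradients $\tilde g_i\in\partial f_i(x^*)$ with
$$\Big\langle\sum_iw_i\tilde g_i,\;x-x^*\Big\rangle\ge0,\qquad x\in X.\tag{2}$$

### B. Graph theory

A row stochastic matrix $A=[a_{ij}]\in\mathbb R^{n\times n}$ defines a graph with an edge $(j,i)$ whenever $a_{ij}>0$. If this graph is strongly connected, the Perron vector $\mu(A)$ is the unique stochastic vector with $\mu(A)'A=\mu(A)'$.

We call a sequence $\{A(k)\}$ of row stochastic matrices *admissible* if there are $\eta>0$ and $B\in\mathbb N$ such that all diagonal entries and all nonzero entries are at least $\eta$, and the union of any $B$ consecutive graphs is strongly connected. Put $\Phi(k,s)=A(k)\cdots A(s)$. The next lemma is classical; see [2] and [7, Propositions 1 and 2].

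**Lemma 1.** *For an admissible sequence there are stochastic vectors $u(s)$ such that, for $k\ge s$,*
$$|[\Phi(k,s)]_{ij}-u_j(s)|\le C\lambda^{k-s},\qquad u_j(s)\ge\delta,\qquad u(s)'=u(s+1)'A(s).$$
*The constants $C$ and $\lambda,\delta\in(0,1)$ depend only on $n,B,\eta$.*

### C. Continued fractions and series

Let $1=q_0\le q_1<q_2<\cdots$ be the denominators of the convergents of an irrational number $\theta$. They satisfy [16]
$$q_{\nu+2}\ge2q_\nu\quad(\nu\ge0),\qquad \frac1{2q_{\nu+1}}<\|q_\nu\theta\|<\frac1{q_{\nu+1}}\quad(\nu\ge1).\tag{3}$$
The number $\theta$ is a *Brjuno number* if $\sum_\nu(\log q_{\nu+1})/q_\nu<\infty$.

**Lemma 2** (Denjoy–Koksma inequality [17, VI.3.1]). *If $\varphi$ is $1$-periodic with total variation $V$ over a period, then for all $x$ and $\nu$,*
$$\Big|\sum_{k=0}^{q_\nu-1}\varphi(x+k\theta)-q_\nu\int_0^1\varphi\Big|\le V.$$

We also use Abel's inequality. If $\alpha_k\ge0$ is non-increasing, then
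$$\Big|\sum_{k=a}^{b-1}\alpha_k\beta_k\Big|\le\alpha_a\max_{a\le c\le b}\Big|\sum_{k=a}^{c-1}\beta_k\Big|.\tag{4}$$

## III. Formulation and algorithm

Each agent $i\in\{1,\dots,n\}$ has a cost $f_i$, and all agents share a constraint set $X$. Starting from arbitrary $x_i(0)\in\mathbb R^m$, they run
$$v_i(k)=\sum_ja_{ij}(k)x_j(k),\qquad x_i(k+1)=P_X\big(v_i(k)-\alpha_kd_i(k)\big),\tag{5}$$
where $d_i(k)\in\partial f_i(v_i(k))$. We call (5) *convergent* if, for all initial states and all choices of subgradients, the $x_i(k)$ have a common limit. We work in the setting of [1, Theorem 3].

**Assumption 1** (Costs). $X\subset\mathbb R^m$ is nonempty, compact and convex, and each $f_i:\mathbb R^m\to\mathbb R$ is convex.

**Assumption 2** (Network). $\{A(k)\}$ is admissible.

**Assumption 3** (Stepsize). $\{\alpha_k\}$ is positive and non-increasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

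Let $L$ bound all subgradients of the $f_i$ on $X$, and put $\tau(N)=\sum_{k<N}\alpha_k$. For a stochastic vector $w$, let $X_w^*$ be the solution set of
$$\min\ \sum_iw_if_i(x),\qquad\text{s.t. }x\in X.\tag{6}$$

**Proposition 1** ([1, Theorem 3]). *Let Assumptions 1–3 hold, and let $A(k+p)=A(k)$ for an integer $p\ge1$. Then (5) converges to a point of $X_w^*$, where $w$ is the mean of the Perron vectors of the $p$ cyclic shifts of the product $A(p-1)\cdots A(0)$.*

A *schedule* is a $1$-periodic, right-continuous, piecewise constant matrix function $\mathcal A$ with finitely many switches per period. We say that the network *switches with period $T>0$* if, for some schedule,
$$A(k)=\mathcal A(k\theta),\qquad\theta=1/T.\tag{7}$$
A period $T$ is *safe for* $\{\alpha_k\}$ if (5) is convergent for all $n$ and $m$, all problems satisfying Assumption 1, and all sequences (7) satisfying Assumption 2.

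Rational periods are safe by Proposition 1. For irrational $T$, let $q_\nu$ be the denominators of the convergents of $\theta$. We address three questions.

- Which weighted problem takes the place of the one in Proposition 1?
- Which periods are safe for every stepsize?
- Which periods are safe for a given stepsize?

## IV. Main results

### A. Basic results

For irrational $T$, define
$$U_M(x)'=\tfrac1n\mathbf 1'\mathcal A(x+(M-1)\theta)\cdots\mathcal A(x+\theta)\mathcal A(x),\qquad U=\lim_{M\to\infty}U_M,\qquad w=\int_0^1U(x)\,dx.\tag{8}$$
Lemma 4 below shows that the limit exists. A standard averaging argument, given in Section V-B, answers the first question.

**Proposition 2.** *Let Assumptions 1–3 and (7) hold with $T$ irrational. Then the agents reach consensus, and ${\rm dist}(x_i(k),X_w^*)\to0$ with $w$ given by (8).*

Thus (5) is convergent for every period if (6) has a unique solution. Otherwise the agents may keep moving along $X_w^*$, and whether they stop depends on the arithmetic of $T$.

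### B. Conditions on the period

The following two theorems are proved in Section V-E.

**Theorem 1.** *An irrational period $T$ is safe for every stepsize satisfying Assumption 3 if and only if*
$$\sum_\nu\frac{q_{\nu+1}}{q_\nu^2}<\infty.\tag{9}$$

Call a stepsize *regular* if it satisfies Assumption 3 and $\limsup_k\alpha_{2k}/\alpha_k<2^{-1/2}$. Examples are $c(k+k_0)^{-\gamma}$ with $c,k_0>0$ and $1/2<\gamma\le1$.

**Theorem 2.** *An irrational period $T$ is safe for a regular stepsize $\{\alpha_k\}$ if and only if*
$$\sum_\nu\frac{\tau(q_{\nu+1})}{q_\nu}<\infty.\tag{10}$$

Estimating $\tau$ for power stepsizes gives the following.

**Corollary 1.** *An irrational $T$ is safe for $\alpha_k=1/(k+1)$ if and only if $1/T$ is a Brjuno number. For $1/2<\gamma<1$, it is safe for $\alpha_k=(k+1)^{-\gamma}$ if and only if $\sum_\nu q_{\nu+1}^{1-\gamma}/q_\nu<\infty$.*

**Remark 1.** For about $q_{\nu+1}$ iterations, the network imitates one with integer period $q_\nu$, whose weights can differ from $w$ by order $1/q_\nu$. The terms of (10) measure the resulting displacements. Later, each of these biases turns into a slow oscillation that persists forever. The sufficiency statements say that all these oscillations, acting together on nonsmooth costs, create no further obstruction.

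### C. Arbitrary graph sequences

For an admissible sequence and a stochastic vector $w$, define
$$\zeta(k)=u(k+1)-w,\qquad D(\ell)=\sup_J\Big|\sum_{k\in J}\zeta(k)\Big|_1,\qquad D_s=D(2^s),$$
where $J$ ranges over the intervals of $\mathbb N$ with at most $\ell$ elements. The discrepancy $D$ is non-decreasing, and $D(2\ell)\le2D(\ell)$. The next theorem is proved in Section V-C.

**Theorem 3.** *Let Assumptions 1–3 hold. If*
$$\sum_{l\ge0}\alpha_{2^l}D_l<\infty\qquad\text{and}\qquad\sum_{l\ge0}2^l\alpha_{2^l}^2\sum_{s=0}^l2^{-s}D_s^2<\infty,\tag{11}$$
*then (5) converges to a point of $X_w^*$. Condition (11) holds in each of the following cases:*

*(i) $\sum_{\ell\ge1}(D(\ell)/\ell)^2<\infty$;*

*(ii) the stepsize is regular and the first series in (11) converges.*

**Remark 2.** For an integer period, $D$ is bounded when $w$ is chosen as in Proposition 1. Hence case (i) contains that proposition. It also covers every graph sequence with $D(\ell)=O(\ell^{1/2-\epsilon})$ for some $\epsilon>0$.

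**Remark 3.** Summation by parts with the speed bound $O(\alpha_k)$ leads to the requirement $\sum_k\alpha_k^2D(k)<\infty$, as in condition (2.14) of [9]. That paper treats general vector fields and uses only averages starting at time zero, so its setting differs from ours. If $D(k)\asymp k^{1-b}$ and $\alpha_k\asymp k^{-\gamma}$, this requirement is $b>2(1-\gamma)$, whereas case (ii) needs only $b>1-\gamma$. (The wider range is mentioned in a remark in [9], but it does not follow from (2.14).) Moreover, whenever $D$ is unbounded, the requirement fails for some stepsize satisfying Assumption 3. By Kesten's theorem [18], every irrational period has schedules with unbounded $D$. So this requirement does not give Theorem 1 for any irrational period.

### D. Resonance

For $x\notin\mathbb Z$, the series $\hat\alpha(x)=\sum_{k\ge0}\alpha_k\mathrm e(kx)$ converges by (4). The necessity statements come from the following theorem, proved in Section V-D.

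**Theorem 4.** *Let $T$ be irrational, let Assumption 3 hold, and suppose that*
$$\sum_\nu\frac{|\hat\alpha(q_\nu\theta)|}{q_\nu}=\infty.\tag{12}$$
*Let $A_1,A_2$ be any row stochastic matrices with positive diagonals, strongly connected graphs and different Perron vectors. Then there are a schedule equal to $A_1$ on one arc of the period and to $A_2$ on the rest, and linear costs on $X=[0,1]$ with a nonconstant sum, such that*
$$\liminf_kx_i(k)=0,\qquad\limsup_kx_i(k)=1$$
*for every agent and all initial states.*

**Remark 4.** In this example the original objective $\sum_jf_j(x_i(k))$ oscillates between its best and worst feasible values. The Perron vectors must differ, since otherwise $u(k)$ is constant and Theorem 3 applies with $D=0$.

## V. Proofs

### A. Supporting lemmas

We follow the weighted average $y_k=\sum_iu_i(k)x_i(k)$, a standard device for row stochastic networks.

**Lemma 3.** *Under Assumptions 1–3, $|x_i(k)-y_k|\to0$. There is a summable sequence $r_k\ge0$ such that, for all $k\ge1$ and $z\in X$, we have $y_k\in X$, $|y_{k+1}-y_k|\le L\alpha_k$, and*
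$$|y_{k+1}-z|^2\le|y_k-z|^2-2\alpha_k\sum_iu_i(k+1)\big(f_i(y_k)-f_i(z)\big)+r_k.\tag{13}$$

*Proof.* For $k\ge1$, the points $x_i(k)$, $v_i(k)$ and $y_k$ lie in $X$. By (1), $|x_i(k+1)-v_i(k)|\le L\alpha_k$. Lemma 1 gives $\sum_iu_i(k+1)v_i(k)=y_k$, and hence $|y_{k+1}-y_k|\le L\alpha_k$.

Let $h_k=\max_{i,j}|x_i(k)-x_j(k)|$. Unrolling (5) and applying Lemma 1 gives $h_k\le C(\lambda^k+\sum_{s<k}\lambda^{k-s}\alpha_s)$. Thus $\sum_kh_k^2<\infty$ by Young's convolution inequality. By (1),
$$|x_i(k+1)-z|^2\le|v_i(k)-z|^2-2\alpha_k\big(f_i(v_i(k))-f_i(z)\big)+L^2\alpha_k^2.$$
Average this with weights $u_i(k+1)$. The left side is then at least $|y_{k+1}-z|^2$. Since $|v_i(k)-y_k|\le h_k$, we have
$$\sum_iu_i(k+1)|v_i(k)-z|^2\le|y_k-z|^2+h_k^2,\qquad f_i(v_i(k))\ge f_i(y_k)-Lh_k.$$
So (13) holds with $r_k=(h_k+L\alpha_k)^2$. ∎

**Lemma 4.** *Let Assumption 2 and (7) hold with $T$ irrational. Then $|U_M-U|\le C\lambda^M$ uniformly, $u(k)=U(k\theta)$, and, for $w$ in (8),*
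$$D(\ell)\le C\sum_{\nu\ge0}\frac{\min\{\ell,q_{\nu+1}\}}{q_\nu}.\tag{14}$$
*In particular, $D(\ell)/\ell\to0$.*

*Proof.* The schedule is constant on a right neighborhood of each point, and $\{k\theta\}_{k\in\mathbb N}$ is dense modulo one. Hence every finite block of $\{\mathcal A(x+k\theta)\}_k$ occurs in $\{A(k)\}$. These sequences are therefore admissible with the same $B$ and $\eta$, and Lemma 1 gives the first two claims.

The step function $U_{M+1}-U_M$ has $O(M)$ jumps per period and size $O(\lambda^M)$. Summing over $M$ shows that $U$ has bounded variation. The greedy algorithm writes any integer $l\le\ell$ as $\sum_\nu b_\nu q_\nu$, with $b_\nu\in\mathbb N$ and $b_\nu q_\nu\le\min\{\ell,q_{\nu+1}\}$. Splitting an interval of length $l$ accordingly and applying Lemma 2 proves (14). The last claim follows by dominated convergence, since $\sum_\nu1/q_\nu<\infty$. ∎

**Lemma 5.** *Let Assumption 3 hold, let $x\notin\mathbb Z$, and put $K=\lceil1/(4\|x\|)\rceil$. Then*
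$$2^{-1/2}\tau(K)-2K\alpha_K\le|\hat\alpha(x)|\le C\|x\|^{-1/2}.\tag{15}$$
*If $\|x\|\le1/8$, then also*
$$|\hat\alpha(x)|\ge\tfrac13K(\alpha_{K-1}-\alpha_{2K}).\tag{16}$$

*Proof.* By (4), $|\sum_{k\ge K}\alpha_k\mathrm e(kx)|\le\alpha_K/(2\|x\|)\le2K\alpha_K$. For $k<K$, the points $\mathrm e(kx)$ lie in a quarter circle. So the modulus of $\sum_{k<K}\alpha_k\mathrm e(kx)$ lies between $2^{-1/2}\tau(K)$ and $\tau(K)$. The Cauchy–Schwarz inequality gives $K\alpha_K\le\tau(K)\le C\sqrt K$, and (15) follows.

Next,
$$(1-\mathrm e(x))\hat\alpha(x)=\sum_{k\ge1}(\alpha_{k-1}-\alpha_k)(1-\mathrm e(kx)).$$
All terms have nonnegative real part. If $\|x\|\le1/8$, then $\cos(2\pi kx)\le0$ for $K\le k\le2K$, so the real part is at least $\alpha_{K-1}-\alpha_{2K}$. Finally, $|1-\mathrm e(x)|\le2\pi\|x\|<3/K$. ∎

### B. Proof of Proposition 2

Here and in the next subsection, let $H=\sum_iw_if_i-\min_X\sum_iw_if_i$. Put $\rho_k={\rm dist}(y_k,X_w^*)$ and fix $\epsilon>0$. By compactness, there is $\kappa>0$ such that $H\ge2\kappa$ at all points of $X$ at distance at least $\epsilon$ from $X_w^*$. By Lemma 4, we can choose $\ell$ with $L\,{\rm diam}(X)D(\ell)\le\kappa\ell$.

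Sum (13) over the times $j\in[k,k+\ell)$, taking for $z$ the point of $X_w^*$ nearest to $y_k$. Replacing each $\alpha_j,y_j$ in the cost terms by $\alpha_k,y_k$ causes an error of at most $C(\alpha_k-\alpha_{k+\ell}+\alpha_k^2)$, where $C$ depends on $\ell$. Therefore
$$\rho_{k+\ell}^2\le\rho_k^2-2\ell\alpha_k\big(H(y_k)-\kappa\big)+\tilde r_k,$$
with $\tilde r_k\ge0$ summable.

Restrict $k$ to multiples of $\ell$. The sum of $\alpha_k$ over these $k$ diverges, so $\rho_k<\epsilon$ infinitely often. Apart from $\tilde r_k$, the value $\rho_k^2$ does not increase when $\rho_k\ge\epsilon$, and it increases by at most $2\ell\kappa\alpha_k$ otherwise. Hence $\limsup\rho_k\le\epsilon$ along these $k$. Lemma 3 extends the bound to all times and all agents, and $\epsilon$ is arbitrary. ∎

### C. Proof of Theorem 3

We use the iterates themselves as comparison points in (13), a device familiar from last-iterate analysis [14]. We combine it with an expansion of a square over pairs of scales, in the spirit of Cotlar's almost orthogonality lemma.

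*Step 1. We isolate the linear part of the perturbation.* Since $\sum_l2^l\alpha_{2^l}=\infty$, (11) implies $\liminf_l2^{-l}D_l=0$. Thus $w$ is a limit of averages of the $u(k)$, and $w_i\ge\delta$.

Fix $x^*\in X_w^*$, take $\tilde g_i$ from (2), and set
$$g_i=\tilde g_i-\sum_jw_j\tilde g_j,\qquad H_i(x)=f_i(x)-f_i(x^*)-\langle g_i,x-x^*\rangle,\qquad\xi_k=\alpha_k\sum_i\zeta_i(k)g_i.$$
Then $|g_i|\le2L$, $\sum_iw_ig_i=0$ and $\sum_iw_iH_i=H$. By (2) and the subgradient inequality, $H_i\ge0$ on $X$. Consequently $\delta H\le\sum_iu_i(k+1)H_i\le\delta^{-1}H$ on $X$. For $k\ge1$ and $z\in X$, (13) now gives
$$|y_{k+1}-z|^2\le|y_k-z|^2-2\langle\xi_k,y_k-z\rangle-2\delta\alpha_kH(y_k)+2\delta^{-1}\alpha_kH(z)+r_k.\tag{17}$$

Fix an integer interval $I=[a,b)$ with $1\le a<b\le a+2^M$. Put $z_k=y_k-y_a$, $\tau_I=\sum_{k\in I}\alpha_k$, and
$$P=\max_{a\le c\le b}\Big|\sum_{k=a}^{c-1}\langle\xi_k,z_k\rangle\Big|,\qquad E=\tau_IH(y_a)+\sum_{k\in I}\big(\alpha_kH(y_k)+r_k\big),\qquad Q=\alpha_a\tau_I\sum_{s=0}^M2^{-s}D_s^2.$$
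In Steps 2–4 we prove that
$$P\le C\big(\sqrt{EQ}+Q\big).\tag{18}$$
In those steps, all constants depend only on $n,L,\delta$.

*Step 2. We compare all pairs of times in $I$.* Let $\chi_k=y_{k+1}-y_k+\xi_k$, $S=\sum_{k\in I}\xi_k$, and
$$\sigma_k=|z_k|^2-|z_{k+1}|^2-2\langle\xi_k,z_k\rangle+2\delta^{-1}\alpha_kH(y_a)+r_k.$$
Taking $z=y_a$ in (17) shows that $\sigma_k\ge0$. Since $z_a=0$, summation gives
$$|z_c|^2+\sum_{k=a}^{c-1}\sigma_k\le2P+2\delta^{-1}E,\qquad a\le c\le b.\tag{19}$$
Taking $z=y_j$ in (17) and expanding the squares gives, for all $j,k\in I$,
$$-2\langle\chi_k,z_j\rangle\le\sigma_k+2\delta^{-1}\alpha_kH(y_j).$$
The right side is nonnegative, so
$$|\langle\chi_k,z_j\rangle|\le\langle\chi_k,z_j\rangle+\sigma_k+2\delta^{-1}\alpha_kH(y_j).$$
Multiply by $\alpha_j$ and sum over $j,k\in I$. Using $\sum_{k\in I}\chi_k=z_b+S$ and (19), we obtain
$$\sum_{j,k\in I}\alpha_j|\langle\chi_k,z_j\rangle|\le C\tau_I\big(P+E+|S|^2\big).\tag{20}$$

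*Step 3. We split $\zeta$ into time scales.* Let $\bar\zeta^s(k)=2^{-s}\sum_{j=0}^{2^s-1}\zeta(k+j)$, so that $|\bar\zeta^s(k)|_1\le2^{-s}D_s$. Put $\zeta^M=\bar\zeta^M$ and, for $s<M$,
$$\zeta^s(k)=\bar\zeta^s(k)-\bar\zeta^{s+1}(k)=\tfrac12\big(\bar\zeta^s(k)-\bar\zeta^s(k+2^s)\big).$$
Then $\zeta=\sum_{s=0}^M\zeta^s$. The sum of $\zeta_i^s$ over any interval $J\subset I$ has modulus at most $D_s$. For $s<M$ this follows by telescoping, and for $s=M$ from $|J|\le2^M$. With (4), we get
$$|\zeta_i^s(k)|\le2^{-s}D_s,\qquad\Big|\sum_{k\in J}\alpha_k\zeta_i^s(k)\Big|\le\alpha_aD_s.\tag{21}$$

For $0\le s\le t\le M$, let $R_{st}=\alpha_a\tau_I2^{-t}D_sD_t$. Since $2^{-t}D_sD_t\le\frac12\,2^{(s-t)/2}(2^{-s}D_s^2+2^{-t}D_t^2)$, we have
$$\sum_{s\le t}R_{st}\le CQ.\tag{22}$$
By (21), $|S|\le C\sum_s\min\{\alpha_aD_s,\tau_I2^{-s}D_s\}$. Squaring and using (22) gives $|S|^2\le CQ$.

*Step 4. We show that the responses at different scales are almost orthogonal.* For an agent $i$ and an endpoint $c\in[a,b]$, define the vectors
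$$W_s=\sum_{j=a}^{c-1}\alpha_j\zeta_i^s(j)z_j,\qquad0\le s\le M.$$
Let $W$ be the maximum of $|\sum_{s=s_0}^MW_s|$ over all $i$, $c$ and $s_0$. Then $P\le2nLW$. Fix $i,c,s_0$ attaining the maximum.

Since $z_j=\sum_{k=a}^{j-1}(\chi_k-\xi_k)$, we can write $W_s=\Gamma_s-\Xi_s$, where
$$\Gamma_s=\sum_{a\le k<j<c}\alpha_j\zeta_i^s(j)\chi_k,\qquad\Xi_s=\sum_{a\le k<j<c}\alpha_j\zeta_i^s(j)\xi_k.$$
By (21), the coefficient of $\chi_k$ in $\Gamma_s$ has modulus at most $\alpha_aD_s$. The coefficient of $z_j$ in $W_t$ has modulus at most $\alpha_j2^{-t}D_t$. Hence (20) yields
$$|\langle\Gamma_s,W_t\rangle|\le CR_{st}(W+E+Q),\qquad s\le t.\tag{23}$$

For the other part, write
$$\Xi_s=\sum_{p=1}^ng_p\sum_{t=0}^M\ \sum_{a\le k<j<c}\alpha_k\zeta_p^t(k)\,\alpha_j\zeta_i^s(j).$$
In the innermost sum, first sum over the variable carrying the smaller scale, using the second bound in (21). Then sum over the other variable, using the first bound. The result has modulus at most $R_{\min\{s,t\},\max\{s,t\}}$. Thus $\sum_s|\Xi_s|\le CQ$ by (22).

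Finally,
$$W^2=\sum_{s\ge s_0}\Big\langle\Gamma_s-\Xi_s,\ \sum_{t\ge s}W_t+\sum_{t>s}W_t\Big\rangle\le2\sum_{s\le t}|\langle\Gamma_s,W_t\rangle|+2W\sum_s|\Xi_s|.$$
By (22) and (23), $W^2\le CQ(W+E+Q)$. This gives $W\le C(\sqrt{EQ}+Q)$ and proves (18).

*Step 5. We sum over blocks.* Let $a_l$ minimize $H(y_k)$ over $k\in[2^l,2^{l+1})$, so that $a_0=1$. Apply (18) to $I_l=[a_l,a_{l+1})$ with $M=l+2$, and denote the resulting quantities by $P_l,E_l,Q_l$. By monotonicity,
$$\tau_{I_l}\le3\sum_{2^l\le k<2^{l+1}}\alpha_k\le3\cdot2^l\alpha_{2^l}.\tag{24}$$
Together with $D_{s+1}\le2D_s$ and (11), this gives $\sum_lQ_l<\infty$.

Put $G_N=\sum_{1\le k<a_N}\alpha_kH(y_k)$. By (24) and the choice of $a_l$, we have $\sum_{l<N}E_l\le4G_N+\sum_kr_k$. By (4),
$$\Theta_l:=\max_{a_l\le c\le a_{l+1}}\Big|\sum_{k=a_l}^{c-1}\langle\xi_k,y_k-x^*\rangle\Big|\le P_l+2L\,{\rm diam}(X)\,\alpha_{2^l}D_{l+2}.$$
Hence (11), (18) and the Cauchy–Schwarz inequality give $\sum_{l<N}\Theta_l\le C\sqrt{1+G_N}$, with $C$ independent of $N$. Summing (17) with $z=x^*$, we get
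$$2\delta G_N\le C+2\sum_{l<N}\Theta_l\le C\sqrt{1+G_N}.$$
So $G_N$ is bounded and $\sum_l\Theta_l<\infty$. In particular, the series $\sum_k\langle\xi_k,y_k-x^*\rangle$ converges.

By (17), the sequence
$$|y_k-x^*|^2+\sum_{j=1}^{k-1}\big(2\langle\xi_j,y_j-x^*\rangle-r_j\big)$$
is non-increasing, and it is bounded below. Therefore $|y_k-x^*|$ converges, and this holds for every $x^*\in X_w^*$. Since $\sum_k\alpha_kH(y_k)<\infty$ and $\sum_k\alpha_k=\infty$, some cluster point of $\{y_k\}$ lies in $X_w^*$. Taking it as $x^*$ gives $y_k\to x^*$, and Lemma 3 gives $x_i(k)\to x^*$.

*Step 6. We check the two special cases.* In case (i), Cauchy condensation gives $\sum_s2^{-s}D_s^2<\infty$. Also $\sum_l2^l\alpha_{2^l}^2<\infty$ by Assumption 3. These imply the second part of (11), and the first part follows by the Cauchy–Schwarz inequality.

In case (ii), regularity gives $\sum_{l\ge s}2^l\alpha_{2^l}^2\le C2^s\alpha_{2^s}^2$. So the second series in (11) is at most $C\sum_s(\alpha_{2^s}D_s)^2<\infty$. ∎

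### D. Proof of Theorem 4

Let $\psi(x)=\frac12-(x-\lfloor x\rfloor)$ and $Z_N(x)=\sum_{k<N}\alpha_k\psi(x+k\theta)$. Telescoping and (4) give
$$|Z_N(x+j\theta)-Z_N(x)|\le\alpha_0|j|,\qquad j\in\mathbb Z.\tag{25}$$

*Step 1. We show that $\sup Z_N\to+\infty$ and $\inf Z_N\to-\infty$.* The function $Z_N$ has mean zero. As $N\to\infty$, its Fourier coefficient at $h\ne0$ tends to $\hat\alpha(h\theta)/(2\pi\mathrm ih)$.

Choose a progression $1\le\nu_1<\nu_2<\cdots$ of difference $8$ along which the series (12) diverges, and put $h_l=q_{\nu_l}$. By (3), $h_{l+1}\ge16h_l$ and $\|h_{l+1}\theta\|\le\|h_l\theta\|/8$. Consider the Riesz product [19]
$$R(x)=\prod_{l=1}^{\Lambda}\big(1+\cos(2\pi h_lx+\phi_l)\big).$$
It is nonnegative and has mean one. Its frequencies are $h=\sum_l\epsilon_lh_l$ with $\epsilon_l\in\{-1,0,1\}$, and its coefficients have modulus at most one.

Suppose that at least two of the $\epsilon$'s are nonzero, with smallest index $l_0$ and largest index $l$. Then
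$$|h|\ge\frac{h_l}2,\qquad\|h\theta\|\ge\frac{\|h_{l_0}\theta\|}2\ge\frac1{4h_l}.$$
By (15), $|\hat\alpha(h\theta)/h|\le Ch_l^{-1/2}\le C4^{-l}$. There are at most $3^l$ such frequencies for each $l$. Their total contribution to $\lim_N\int_0^1Z_NR$ is therefore bounded independently of $\Lambda$ and the phases.

Choose each $\phi_l$ to maximize the contribution of the frequencies $\pm h_l$. Then
$$\liminf_N\ \sup_xZ_N(x)\ge\lim_N\int_0^1Z_NR\ge\sum_{l\le\Lambda}\frac{|\hat\alpha(h_l\theta)|}{2\pi h_l}-C.$$
Letting $\Lambda\to\infty$ proves the first claim. Replacing $\phi_l$ by $\phi_l+\pi$ proves the second.

*Step 2. We show that $Z_N(x)-Z_N(x-\beta)$ is unbounded above and below in $N$ for a residual set of $(x,\beta)\in\mathbb R^2$.* Finitely many translates of any open interval by multiples of $\theta$ cover the circle. By (25), Step 1 therefore remains true when the supremum and infimum are taken over any fixed open interval.

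Since $Z_N$ is right-continuous, for each integer $K$ the set
$$\{(x_1,x_2):\ Z_N(x_1)-Z_N(x_2)>K\text{ for some }N\}$$
has dense interior. The same holds with $<-K$ in place of $>K$. Intersecting these sets over $K$ and writing $(x_1,x_2)=(x,x-\beta)$ proves the claim.

*Step 3. We transfer this behavior to the network.* Relabel the agents so that $\mu_1(A_1)\ne\mu_1(A_2)$. For $\beta\in[0,1]$, let $\mathcal A_\beta$ be the schedule equal to $A_1$ on $[0,\beta)$ and to $A_2$ on $[\beta,1)$. Let $\varphi_{M,\beta}$ and $\varphi_\beta$ be the first entries of the corresponding $U_M$ and $U$, and let $\bar\varphi_M(\beta)$ and $\bar\varphi(\beta)$ be their means. Lemma 1 holds with the same constants for all sequences in $\{A_1,A_2\}$. Hence $|\varphi_{M,\beta}-\varphi_\beta|\le C\lambda^M$ uniformly in $\beta$.

Let $\mathcal B=(0,1)\setminus(\mathbb Z+\theta\mathbb Z)$ and $\beta\in\mathcal B$. The $2M$ points $-j\theta$ and $\beta-j\theta$, $0\le j<M$, are distinct modulo one. Denote the jumps of $\varphi_{M,\beta}$ at these points by $J_{M,j}$ and $\tilde J_{M,j}$, respectively. At either point, only the factor $\mathcal A_\beta(x+j\theta)$ in (8) changes. Both one-sided values of $U_M'$ are thus convex combinations of the rows of the same product of $j$ matrices. By Lemma 1, $|J_{M,j}|,|\tilde J_{M,j}|\le C\lambda^j$.

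The jumps over a period sum to zero, so we may define
$$c_M(\beta)=\sum_{j<M}J_{M,j}=-\sum_{j<M}\tilde J_{M,j}.$$
We have
$$\varphi_{M,\beta}(x)-\bar\varphi_M(\beta)=\sum_{j<M}\big(J_{M,j}\psi(x+j\theta)+\tilde J_{M,j}\psi(x-\beta+j\theta)\big),\tag{26}$$
because both sides are right-continuous step functions with mean zero and the same jumps.

Since $|c_{M+1}-c_M|\le CM\lambda^M$, the functions $c_M$ converge uniformly on $\mathcal B$ to a function $c$. Evaluate (26) at $x+k\theta$, multiply by $\alpha_k$ and sum over $k<N$. Apply (25) and $\sum_jj\lambda^j<\infty$, and then let $M\to\infty$. This gives, for all $N$ and $x$,
$$\Big|\sum_{k<N}\alpha_k\big(\varphi_\beta(x+k\theta)-\bar\varphi(\beta)\big)-c(\beta)\big(Z_N(x)-Z_N(x-\beta)\big)\Big|\le C.\tag{27}$$

It remains to find $\beta$ with $c(\beta)\ne0$. Outside a finite set of $\beta$, the cyclic order of the $2M$ points is locally constant, and so are the jumps. Increasing $\beta$ moves the jumps $\tilde J_{M,j}$ to the right. Thus $\bar\varphi_M$ is continuous and piecewise affine with slope $c_M$. It follows that $c$ is continuous on $\mathcal B$ and that
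$$\bar\varphi(\beta)=\bar\varphi(0)+\int_0^\beta c.$$
Now $\bar\varphi(1)-\bar\varphi(0)=\mu_1(A_1)-\mu_1(A_2)\ne0$. Hence there is an open interval $O\subset(0,1)$ such that $c$ has a constant nonzero sign on $O\cap\mathcal B$. The function $\bar\varphi$ is strictly monotone on $O$, so we may shrink $O$ to make $\bar\varphi\ne1/n$ there.

By Baire's theorem, the residual set of Step 2 contains a pair $(x,\beta)$ with $\beta\in O\cap\mathcal B$. Take the schedule $\mathcal A(t)=\mathcal A_\beta(t+x-\theta)$. Then $w_1=\bar\varphi(\beta)$ and $\zeta_1(k)=\varphi_\beta(x+k\theta)-w_1$. By (27), the partial sums of $\sum_k\alpha_k\zeta_1(k)$ are unbounded above and below.

*Step 4. We choose the costs.* On $X=[0,1]$, let $f_1(z)=(1-w_1)z$ and $f_i(z)=-w_1z$ for $i\ge2$. Their sum $(1-nw_1)z$ is nonconstant, and $\sum_iu_i(k+1)d_i(k)=\zeta_1(k)$.

Suppose that all $x_i(k)$ are positive for all large $k$. Then eventually $x_i(k+1)\le v_i(k)-\alpha_kd_i(k)$, and so $y_{k+1}\le y_k-\alpha_k\zeta_1(k)$. By Step 3, this contradicts $y_k\ge0$. Hence $\min_ix_i(k)=0$ infinitely often. By the symmetric argument, $\max_ix_i(k)=1$ infinitely often. The theorem now follows from the consensus in Lemma 3. ∎

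### E. Proofs of Theorems 1 and 2

Put $b_\nu=\sqrt{q_{\nu+1}}/q_\nu$ and $K_\nu=\lceil1/(4\|q_\nu\theta\|)\rceil$. By (3), $q_{\nu+1}/4\le K_\nu\le q_{\nu+1}$ for $\nu\ge1$.

*(Sufficiency in Theorem 1)* By (14),
$$2^{-s/2}D_s\le C\sum_\nu b_\nu\min\Big\{\frac{2^s}{q_{\nu+1}},\frac{q_{\nu+1}}{2^s}\Big\}^{1/2}.$$
The kernel multiplying $b_\nu$ has bounded row and column sums, because $q_{\nu+2}\ge2q_\nu$. Schur's test and (9) give $\sum_s2^{-s}D_s^2\le C\sum_\nu b_\nu^2<\infty$. By condensation, this is case (i) of Theorem 3.

*(Necessity in Theorem 1)* If $\sum_\nu b_\nu^2=\infty$, there are $c_\nu\ge0$ with $\sum_\nu c_\nu^2<\infty$ and $\sum_\nu c_\nu b_\nu=\infty$. Let $e_\nu(k)=K_\nu^{-1/2}$ for $k<K_\nu$, and $e_\nu(k)=0$ otherwise. Define
$$\alpha_k=\frac1{k+1}+\sum_{\nu\ge1}c_\nu e_\nu(k).$$
For $1\le\nu\le\tilde\nu$, (3) gives $\sum_ke_\nu(k)e_{\tilde\nu}(k)\le C2^{-(\tilde\nu-\nu)/4}$. Hence $\sum_k\alpha_k^2\le C(1+\sum_\nu c_\nu^2)$, and Assumption 3 holds.

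Since $\alpha_{K_\nu-1}-\alpha_{2K_\nu}\ge c_\nu K_\nu^{-1/2}$, (16) gives $|\hat\alpha(q_\nu\theta)|/q_\nu\ge c_\nu b_\nu/6$ for large $\nu$. So (12) holds, and by Theorem 4 the period is not safe for this stepsize.

*(Sufficiency in Theorem 2)* For every integer $q\ge1$, monotonicity gives $\sum_{2^l\le q}2^l\alpha_{2^l}\le2\tau(q)$. Regularity gives $q\sum_{2^l>q}\alpha_{2^l}\le Cq\alpha_q\le C\tau(q)$. Hence, by (14),
$$\sum_l\alpha_{2^l}D_l\le C\sum_\nu\frac1{q_\nu}\sum_l\alpha_{2^l}\min\{2^l,q_{\nu+1}\}\le C\sum_\nu\frac{\tau(q_{\nu+1})}{q_\nu}.$$
Under (10), case (ii) of Theorem 3 applies.

*(Necessity in Theorem 2)* For large $\nu$, regularity and (16) give $K_\nu\alpha_{K_\nu}\le C|\hat\alpha(q_\nu\theta)|$. By monotonicity and the lower bound in (15),
$$\tau(q_{\nu+1})\le4\tau(K_\nu)\le C|\hat\alpha(q_\nu\theta)|.$$
If (10) fails, then (12) holds, and Theorem 4 applies. ∎

## VI. Illustrative examples

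Let $\iota=1+\limsup_\nu(\log q_{\nu+1}/\log q_\nu)$ be the irrationality exponent of $\theta$, which equals that of $T$. Condition (9) holds if $\iota<3$ and fails if $\iota>3$. For $1/2<\gamma<1$, the period is safe for $(k+1)^{-\gamma}$ if $(\iota-1)(1-\gamma)<1$, and it is not safe if $(\iota-1)(1-\gamma)>1$.

*Typical periods.* Almost every $T$ has $\iota=2$, and so does every algebraic irrational by Roth's theorem [20]. These periods are safe for all stepsizes. By the Jarník–Besicovitch theorem [20], the periods that violate (9) form a set of Hausdorff dimension $2/3$.

*The critical exponent.* Choose the partial quotients of $\theta$ so that $q_{\nu+1}=q_\nu^2+q_{\nu-1}$. Then (9) fails, although $T$ is safe for every $(k+1)^{-\gamma}$ with $1/2<\gamma\le1$. If instead $q_{\nu+1}=\lceil q_\nu/\nu^2\rceil q_\nu+q_{\nu-1}$, then (9) holds. Both periods have $\iota=3$, so the exponent alone does not decide safety.

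*Dependence on the stepsize.* If $q_{\nu+1}=q_\nu^3+q_{\nu-1}$, then $T$ is safe for $(k+1)^{-\gamma}$, $1/2<\gamma\le1$, exactly when $\gamma>2/3$. The exponent $0.6$ used in the simulations of [1] therefore fails for some schedule of this period, while the exponent $0.7$ always succeeds.

## VII. Conclusions

We characterized the real switching periods under which the distributed projected subgradient algorithm with row stochastic weights is guaranteed to converge. Beyond rational periods, the periodic convergence theorem holds exactly when $\sum_\nu q_{\nu+1}/q_\nu^2<\infty$. For a prescribed regular stepsize the exact condition is (10), which becomes the Brjuno condition for the harmonic stepsize. For a single stepsize that is not regular, Theorems 3 and 4 give a sufficient and a necessary condition, and we have not determined the exact one.
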